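# The Non-Aware Adversarial Hypothesis Testing Game: Equilibrium for Two Hypotheses and Undecidability for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential hypothesis testing on finite alphabets when an adversary who does not know the true hypothesis passes all samples through one memoryless channel. The channel is chosen, possibly at random, from a compact set. The decision maker pays its average error probability plus $c$ per sample.

For two hypotheses, we show that the minimax error with unlimited samples is determined by the prior and a single integer. For equal priors it always lies in $\{0,\frac14,\frac13,\frac38,\dots\}\cup\{\frac12\}$. When the perturbed distributions have full support, we also find the exact $c\log(1/c)$ term of the value and construct a mixed asymptotic Nash equilibrium.

For three equiprobable hypotheses and a rational polytope of channels, we prove that it is undecidable whether any test has worst-case error below $1/2$. The coefficient of $c\log(1/c)$ cannot be approximated by any algorithm, even when the limiting error is known. Finally, it is undecidable whether three messages can be sent with average error below $1/2$ by a deterministic code over a finite memoryless arbitrarily varying channel with rational entries.

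## I. Introduction

An adversary who corrupts data often has to fix its attack without knowing what the data will say. A jammer, for example, does not know which signal it is jamming. Pan, Li, and Tan [1] call this the *non-awareness* setting. They solved the $M$-ary sequential testing game for an adversary who knows the hypothesis. For a non-aware adversary their bounds do not meet, even for $M=2$, and they asked for an equilibrium, possibly in mixed strategies.

Non-awareness couples the hypotheses. An attack that disguises the first hypothesis also acts on the second, and may expose it. We show that this coupling can be resolved completely for two hypotheses. With three it is rich enough to simulate computation, although the sources and channels have no memory.

### A. Related Works

Robust testing goes back to Huber [2], and game-theoretic models of adversarial detection were developed by Barni and Tondi [3]. Adaptive adversaries who know the hypothesis are treated in [4], and in [5] for sequential tests. Two works find that awareness does not affect error exponents. Tondi, Merhav, and Barni [6] show this for an attacker who sees the whole sample and has equal distortion budgets. Fang et al. [7] show it for Stein exponents against a jammer with entangled inputs. We study the limiting error and the expected sample size, both of which can depend on awareness.

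The $c\log(1/c)$ asymptotics of sequential tests are due to Chernoff [8] and Kiefer and Sacks [9]. That theory concerns distinguishable hypotheses, whereas ours may overlap. A related overlap gives the error bound $1/4$ for symmetrizable arbitrarily varying channels (AVCs) [10]. Our telescoping argument along chains resembles the one used by Varghese and Lynch [11] for the coordinated attack problem. Our test uses a Bernoulli factory, an idea from [12], [13].

Elkouss and Pérez-García [14] used probabilistic automata to prove that the capacity of channels with memory is uncomputable. In their construction the channel's memory runs the automaton. We reduce from the same automaton problem, but here the automaton is run by the adversary's optimal mixed strategy. Boche, Schaefer, and Poor [15] showed that symmetrizability is undecidable for AVCs whose entries are computable reals. For rational entries, which we use, symmetrizability is a linear feasibility problem.

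### B. Main Contributions

- For two hypotheses and any compact set of channels, we determine the limiting minimax error. Under full support we give the value up to $o(c\log(1/c))$ and a mixed asymptotic Nash equilibrium (Theorem 1). Remark 1 treats the payoff used in [1].
- For three equiprobable hypotheses and rational polytopes of channels, we prove that comparing the limiting error with $1/2$ is undecidable. We also prove that the sampling cost is inapproximable (Theorem 2).
- We transfer the dichotomy to coding over finite AVCs. With randomized decoding, the best average error for two messages has a computable formula. Whether it is below $1/2$ for three messages is undecidable, with either randomized or deterministic decoding (Theorem 3).

### C. Paper Outline

Section II collects tools and Section III defines the game. Section IV proves the results on testing, and Section V extends them to AVCs. Section VI gives examples and Section VII lists open questions.

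## II. Preliminaries

Let $\mathcal P(\mathcal Y)$ be the set of distributions on a finite set $\mathcal Y$, with the Euclidean norm. We write $\Pr_Q$ and $\mathbb E_Q$ when the samples are i.i.d. with law $Q$, and $\hat Q_n$ for the type of the first $n$ samples. Put $D(Q\|\mathcal U)=\min_{U\in\mathcal U}D(Q\|U)$. Throughout, $L=\log(1/c)$ and $c\to0^+$.

### A. Sequential Tests

A test $\Phi=(T,\delta)$ consists of a stopping time $T\ge0$ and a decision $\delta$. Both may use private randomness. The first two lemmas are standard, and the test in Lemma 2 is essentially that of [1].

**Lemma 1.** *Let $Q\neq U$ have full support. If a family of tests satisfies $\Pr_U(\delta\in J)=O(cL^2)$, then*
$$\mathbb E_Q[T\,\mathbf 1\{\delta\in J\}]\ge\big(\Pr\nolimits_Q(\delta\in J)-o(1)\big)\frac{L}{D(Q\|U)}.$$

*Proof.* Fix $\gamma\in(0,1)$ and let $n=\lfloor(1-\gamma)L/D(Q\|U)\rfloor$. A change of measure gives
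$$\Pr\nolimits_Q(\delta\in J,\,T\le n)\le e^{(1-\gamma/2)L}\Pr\nolimits_U(\delta\in J)+\Pr\nolimits_Q\Big(\sum_{t\le n}\log\tfrac{Q(Y_t)}{U(Y_t)}>(1-\tfrac\gamma2)L\Big).$$
Both terms tend to zero, the second by the law of large numbers. Now let $\gamma\to0$. ∎

**Lemma 2.** *Let $\mathcal U_0,\mathcal U_1$ be disjoint nonempty compact sets of fully supported distributions, and let $I(Q)=\max_iD(Q\|\mathcal U_i)$. Stop at the first $n\geq 1$ with*
$$nI(\hat Q_n)\ge L+(|\mathcal Y|+2)\log(n+1),$$
*and declare an $i$ that minimizes $D(\hat Q_n\|\mathcal U_i)$. Then $\Pr_Q(\delta\ne i)\le c$ for $Q\in\mathcal U_i$. Moreover, $\mathbb E_QT\le L/I(Q)+o(L)$ uniformly over $Q\in\mathcal P(\mathcal Y)$.*

*Proof.* For $Q\in\mathcal U_i$, an error at time $n$ forces $nD(\hat Q_n\|Q)$ to reach the threshold. By the method of types this has probability at most $c/(n+1)^2$. Summing over $n$ gives the first claim.

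The function $I$ is continuous and positive on a compact set. Fix $\gamma\in(0,\frac12)$ and choose $\rho>0$ such that $\|Q'-Q\|\le\rho$ implies $I(Q')\ge(1-\gamma)I(Q)$. For small $c$, all $Q$, and all $n\ge L/((1-2\gamma)I(Q))$, we then have $\Pr_Q(T>n)\le\Pr_Q(\|\hat Q_n-Q\|>\rho)$. By Hoeffding's inequality, the sum of these probabilities is bounded uniformly in $Q$. Let $\gamma\to0$. ∎

The next lemma is a multivariate Bernoulli factory. It is proved in the Appendix.

**Lemma 3.** *Let $\eta>0$ and let $\psi:\mathbb R^{\mathcal Y}\to[\eta,1-\eta]$ be infinitely differentiable. There is a test with decisions in $\{0,1\}$ such that $\Pr_Q(\delta=1)=\psi(Q)$ for all $Q\in\mathcal P(\mathcal Y)$, and $\sup_Q\mathbb E_QT<\infty$.*

### B. Probabilistic Automata

By an *automaton* we mean two rational stochastic $20\times20$ matrices $R_0,R_1$, a start state, and a different accepting state. It is *empty* if, in every finite product of these matrices, the entry from the start state to the accepting state is at most $1/20$.

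**Fact 1** ([16, Theorem 6], after Hirvensalo)**.** *No algorithm decides whether a given automaton is empty.*

## III. Problem Formulation

Hypothesis $H_i$ has prior probability $\pi_i>0$ and produces i.i.d. samples with law $P_i$ on a finite set $\mathcal X$. Let $\mathcal A$ be a nonempty compact set of channels from $\mathcal X$ to $\mathcal Y$. The adversary picks an attack $A\in\mathcal A$ independently of the hypothesis. The decision maker then observes i.i.d. samples with law $P_iA$. We consider tests that stop almost surely under every $P_iA$.

**Definition 1.** The decision maker chooses a test $\Phi$ and the adversary chooses a probability measure $\mu$ on $\mathcal A$. Put
$$e(\Phi,A)=\sum_i\pi_i\Pr\nolimits_{P_iA}(\delta\ne i),\qquad r_c(\Phi,A)=e(\Phi,A)+c\sum_i\pi_i\mathbb E_{P_iA}T,$$
and write $e(\Phi,\mu)$ and $r_c(\Phi,\mu)$ for their $\mu$-averages. The decision maker pays $r_c(\Phi,\mu)$. The *value* and the *error floor* are
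$$v(c)=\inf_\Phi\sup_Ar_c(\Phi,A),\qquad V=\inf_\Phi\sup_Ae(\Phi,A).$$

**Definition 2.** A family $(\Phi_c,\mu_c)$ is an *asymptotic Nash equilibrium* if
$$\sup_Ar_c(\Phi_c,A)-\inf_\Phi r_c(\Phi,\mu_c)=o(cL).$$

In [1] the error probabilities are constrained to be small. We put them in the payoff, so that the game remains meaningful when $V>0$.

We need a variational formula for $V$. Let $\Theta$ and $\mathcal K$ be compact subsets of Euclidean spaces, and let $Q_i:\Theta\to\mathcal K$ be continuous. For $\theta\sim\mu$, let $\mu_i$ be the law of $Q_i(\theta)$. Define
$$S(\mu)=\Big|\bigvee_i\pi_i\mu_i\Big|,$$
where $\vee$ is the maximum of measures and $|\cdot|$ is total mass. This is the Bayes success probability of an observer who sees $Q_i(\theta)$ exactly. Applying one measurable map to all the $Q_i$ cannot increase $S$. An injective continuous map leaves it unchanged.

**Lemma 4.** *The minimum of $S$ is attained, and*
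$$\min_\mu S(\mu)=\sup_g\min_\theta\sum_i\pi_ig_i(Q_i(\theta)),\tag{1}$$
*where $g$ ranges over continuous maps from $\mathcal K$ to distributions on the hypotheses. For $Q_i(A)=P_iA$, we have $e(\Phi,\mu)\ge1-S(\mu)$ and $V=1-\min_\mu S(\mu)$. Every error level above $V$ is met by a fixed-length test.*

*Proof.* The number $S(\mu)$ is the supremum of $\int\sum_i\pi_ig_i(Q_i(\theta))\,d\mu$ over measurable $g$. Continuous $g$ suffice, by density in $L^1(\sum_i\mu_i)$. Hence $S$ is weakly lower semicontinuous and attains its minimum. The integral is affine and continuous in each of $\mu$ and $g$, and the set of $\mu$ is weakly compact. Sion's minimax theorem [17] gives (1).

Taking $g_i(Q)=\Pr_Q(\delta=i)$ shows that $e(\Phi,\mu)\ge1-S(\mu)$. Conversely, for continuous $g$, declare $i$ with probability $g_i(\hat Q_n)$. Since $\mathbb E_Q\|\hat Q_n-Q\|^2\le1/n$, the success probability converges uniformly to $\sum_i\pi_ig_i(P_iA)$. ∎

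## IV. Main Results

First consider two hypotheses, labelled $0$ and $1$, and put $\mathcal Q_i=\{P_iA:A\in\mathcal A\}$. A *chain* of length $m$ is a sequence of attacks $A_1,\dots,A_m$ with
$$P_1A_j=P_0A_{j+1}\qquad(1\le j<m).$$
Its *points* are $Q_0=P_0A_1$ and $Q_j=P_1A_j$ for $1\le j\le m$. Let $k\in\{1,2,\dots,\infty\}$ be the supremum of the lengths of chains.

Put $\omega=\pi_0/\pi_1$ and $s_j=\sum_{l=0}^{j-1}\omega^l$. If $k<\infty$, let $w_j=\omega^{k-j}/s_k$ for $1\le j\le k$, and $w_0=w_{k+1}=0$. For $0\le j\le k$, let
$$p_j=s_j/s_k,\qquad m_j=\pi_0w_{j+1}+\pi_1w_j.$$
Let $\mathcal B$ and $\mathcal E$ be the compact sets of first and last points of chains of length $k$. Such chains cannot be extended, so $\mathcal B\cap\mathcal Q_1=\mathcal E\cap\mathcal Q_0=\emptyset$. Define
$$\Gamma=\max\left[\sum_{j=1}^k\frac{m_jp_j}{D(Q_j\|\mathcal B)}+\sum_{j=0}^{k-1}\frac{m_j(1-p_j)}{D(Q_j\|\mathcal E)}\right],\tag{2}$$
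where the maximum is over chains of length $k$.

**Theorem 1.** *Consider two hypotheses and a compact set $\mathcal A$.*

*(a) If $k=\infty$, then $v(c)=V=\min(\pi_0,\pi_1)$. Otherwise $V=\pi_1(1-1/s_k)$. For equal priors this is $(k-1)/(2k)$.*

*(b) If $k<\infty$ and every $P_iA$ has full support, then*
$$v(c)=V+(\Gamma+o(1))\,c\log(1/c),$$
*and the strategies constructed in the proof form an asymptotic Nash equilibrium.*

At this equilibrium the adversary randomizes over longest chains. The decision maker draws a tentative answer with a bounded expected number of samples, and spends the remaining samples confirming it.

For three hypotheses there is no effective counterpart. An *instance* consists of three equiprobable hypotheses with rational $P_i$, and finitely many rational channels whose convex hull is $\mathcal A$.

**Theorem 2.** *(a) Fix any linearly independent rational $P_1,P_2,P_3$. No algorithm decides whether an instance with these sources has $V<1/2$. This holds even if $|\mathcal Y|=123$ and all channel entries are positive. Among instances with $V<1/2$, no computable function of the instance bounds the fixed sample size needed for worst-case error below $1/2$.*

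*(b) Fix $C>0$ and let the $P_i$ be three distinct point masses. There is a computable family of instances, all with $V=1/2$, such that each satisfies either*
$$v(c)=\tfrac12+O(c)\qquad\text{or}\qquad\liminf_{c\to0^+}\frac{v(c)-\frac12}{c\log(1/c)}\ge C,$$
*and no algorithm decides which. The channels in this family may have zero entries.*

### A. Proof of Theorem 1

Averaging every attack with the uniform channel changes neither $k$ nor, by Lemma 4, $V$. We may therefore assume full support when computing $V$.

*Part 1: An identity along chains.* Suppose $k<\infty$ and put $V_k=\pi_1(1-1/s_k)$. For a test, let $f(Q)=\Pr_Q(\delta=1)$. Along a chain of length $k$, let $x_j=f(Q_j)-p_j$. Since $p_j=\omega p_{j-1}+1/s_k$,
$$e(\Phi,A_j)=V_k+\pi_0x_{j-1}-\pi_1x_j.\tag{3}$$
We have $\sum_jw_j=1$ and $\pi_0w_{j+1}=\pi_1w_j$ for $1\le j<k$. The weighted sum therefore telescopes:
$$\sum_jw_je(\Phi,A_j)=V_k+\pi_0w_1f(Q_0)+\pi_1w_k(1-f(Q_k)).\tag{4}$$
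Hence $V\ge V_k$.

If $k=\infty$, the same calculation gives $V\ge\pi_1(1-1/s_m)$ for every $m$. This bound tends to $\min(\pi_0,\pi_1)$, which is attained by guessing without samples. From now on $k<\infty$.

*Part 2: The adversary's strategy.* Take a chain attaining (2). Put $a_j=1/D(Q_j\|\mathcal B)$ for $j\ge1$ and $a'_j=1/D(Q_j\|\mathcal E)$ for $j<k$, with $a_0=a'_k=0$. Choose $u_1,\dots,u_k$ such that
$$\sum_ju_j=0,\qquad\pi_0u_{j+1}-\pi_1u_j=m_j(a'_j-a_j)\quad(1\le j<k).\tag{5}$$
To do so, solve the recursion and subtract a multiple of $(w_j)$.

Form a finite list of longest chains. Include the chosen chain. For each $j\ge1$, include one that begins at a minimizer in $D(Q_j\|\mathcal B)$. For each $j<k$, include one that ends at a minimizer in $D(Q_j\|\mathcal E)$. Let $\mu'$ pick a listed chain uniformly and then its $j$th attack with probability $w_j$. For small $c$, set
$$\mu_c=\Big(1-\frac1L\Big)\mu''+\frac1L\mu',\qquad\mu''=\sum_{j=1}^k(w_j+cLu_j)\,\delta_{A_j}.$$
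We claim that
$$\inf_\Phi r_c(\Phi,\mu_c)\ge V_k+(\Gamma-o(1))cL.\tag{6}$$

It suffices to consider families of tests with risk at most $V_k+\Gamma cL$. By (4), $e(\Phi,\mu'')\ge V_k-O(cL)$, so $e(\Phi,\mu')\le V_k+O(cL^2)$. Applying (4) to each listed chain gives $f=O(cL^2)$ at its first point and $1-f=O(cL^2)$ at its last. In particular $x_0,x_k\to0$. Lemma 1, applied to both decisions, yields
$$\mathbb E_{Q_j}T\ge\big[(p_j+x_j)a_j+(1-p_j-x_j)a'_j-o(1)\big]L.$$
Under $\mu''$ the point $Q_j$ has weight $m_j+O(cL)$. The sampling cost is therefore at least
$$cL\Big[\Gamma+\sum_{j=1}^{k-1}m_j(a_j-a'_j)x_j-o(1)\Big].$$
By (3) and (4), the error under $\mu''$ is at least
$$V_k+cL\Big[\sum_{j=1}^{k-1}(\pi_0u_{j+1}-\pi_1u_j)x_j-o(1)\Big].$$
The two sums cancel by (5). Since $r_c(\Phi,\mu')\ge V_k$, this proves (6).

*Part 3: A test with error at most $V_k+c$.* An *$\varepsilon$-chain* is a sequence of attacks with $\|P_1A_l-P_0A_{l+1}\|<2\varepsilon$. By compactness, for small $\varepsilon$ none is longer than $k$. Also, as $\varepsilon\to0$, those of length $k$ approach the set of longest chains uniformly.

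For such $\varepsilon$, a bounded function $h$ on $\mathcal A$, and $z\in\mathbb R^{\mathcal Y}$, define
$$F_h(z)=\sup\sum_{l=1}^m\omega^{m-l}h(A_l).$$
The supremum is over $\varepsilon$-chains with $\|z-P_1A_m\|<\varepsilon$, together with the empty chain, which contributes $0$. The function $F_h$ is nonnegative, bounded, and lower semicontinuous. Appending $A$ to a chain shows that
$$F_h(z')\ge\omega F_h(z)+h(A)\quad\text{if }\|z-P_0A\|<\varepsilon\text{ and }\|z'-P_1A\|<\varepsilon.\tag{7}$$

Fix $\gamma>0$. Choose closed neighborhoods $\mathcal B^+$ of $\mathcal B$ and $\mathcal E^+$ of $\mathcal E$ in $\mathcal P(\mathcal Y)$, consisting of fully supported distributions. Take them so small that $\mathcal B^+\cap\mathcal Q_1=\mathcal E^+\cap\mathcal Q_0=\emptyset$, and that using them in the denominators of (2) increases $\Gamma$ by at most $\gamma$.

Let $G_1$ be the test of Lemma 2 for $(\mathcal B^+,\mathcal Q_1)$, and let $G_0$ be the one for $(\mathcal Q_0,\mathcal E^+)$. Denote their functions $I$ by $I_1$ and $I_0$. Choose $\eta>0$ such that
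$$p_{k-1}+\omega\eta s_k\le1-2\eta,\qquad\eta\max_Q|1/I_1(Q)-1/I_0(Q)|\le\gamma.$$

Write $\chi_0(A)=\mathbf 1\{P_0A\in\mathcal B^+\}$ and $\chi_1(A)=\mathbf 1\{P_1A\in\mathcal E^+\}$, and let
$$h=1/s_k+\omega\eta(1-\chi_0)-\eta(1+\chi_1).$$
Take $\varepsilon$ so small that, in addition, every $\varepsilon$-chain of length $k$ has $\chi_0(A_1)=\chi_1(A_k)=1$. The sum along such a chain is at most
$$1-\eta s_k+\omega\eta s_{k-1}-\eta=1-2\eta.$$
Shorter chains obey the same bound by the choice of $\eta$. Thus $0\le F_h\le1-2\eta$.

Let $\psi$ be the convolution of $\eta+F_h$ with a smooth probability density supported in the open $\varepsilon$-ball. Then $\eta\le\psi\le1-\eta$, and (7) gives
$$\psi(P_1A)+\eta\chi_1(A)\ge\omega\big[\psi(P_0A)-\eta\chi_0(A)\big]+1/s_k.\tag{8}$$

The test $\Phi^\circ$ uses Lemma 3 to draw a bit $d$ with $\Pr_Q(d=1)=\psi(Q)$. It then runs $G_d$ on fresh samples and adopts its decision.

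By Lemma 2, this test has $f\le\psi+c$ on $\mathcal Q_0$ and $f\le c$ on $\mathcal Q_0\cap\mathcal B^+$. Likewise $f\ge\psi-c$ on $\mathcal Q_1$ and $f\ge1-c$ on $\mathcal Q_1\cap\mathcal E^+$. Hence
$$f(P_0A)\le\psi(P_0A)-\eta\chi_0(A)+c,\qquad f(P_1A)\ge\psi(P_1A)+\eta\chi_1(A)-c.$$
With (8), this gives $e(\Phi^\circ,A)\le V_k+c$ for all $A$. Therefore $V=V_k$, which completes (a).

*Part 4: Equalizing the sampling cost.* Uniformly in $A$, the average sample size of $\Phi^\circ$ is at most $t(A)L+o(L)$, where
$$t(A)=\sum_i\pi_i\left[\frac{\psi(P_iA)}{I_1(P_iA)}+\frac{1-\psi(P_iA)}{I_0(P_iA)}\right]$$
is continuous.

Along a longest chain, put $y_0=\psi(Q_0)-\eta$, $y_k=\psi(Q_k)+\eta$, and $y_j=\psi(Q_j)$ otherwise. The interior points lie in $\mathcal Q_0\cap\mathcal Q_1$, hence outside $\mathcal B^+\cup\mathcal E^+$. So (8) reads $y_j\ge\omega y_{j-1}+1/s_k$. Since $y_0\ge0$ and $y_k\le1$, this forces $y_j=p_j$ for all $j$.

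Thus $|\psi(Q_j)-p_j|\le\eta$. Using $\sum_jm_j=1$, $I_1\ge D(\cdot\|\mathcal B^+)$, and $I_0\ge D(\cdot\|\mathcal E^+)$, we obtain
$$\sum_jw_jt(A_j)\le\Gamma+2\gamma.$$

Keep $\psi$ fixed, and choose a new, smaller $\varepsilon$ such that this sum is at most $\Gamma+3\gamma$ on all $\varepsilon$-chains of length $k$. Let
$$h'(A)=\frac1{s_k}+\frac{t(A)-\Gamma-3\gamma}{\Lambda\pi_1}.$$
The sum defining $F_{h'}$ is at most $1$ on $\varepsilon$-chains of length $k$. On shorter ones it is at most $p_{k-1}+O(1/\Lambda)$. Fix $\Lambda$ so large that $F_{h'}\le1$.

Let $\Psi$ take $N$ samples and declare $1$ with probability $F_{h'}(\hat Q_N)$. By (7) and Chebyshev's inequality, a large fixed $N$ gives
$$e(\Psi,A)\le\pi_1(1-h'(A))+\frac\gamma\Lambda=V-\frac{t(A)-\Gamma-4\gamma}{\Lambda}\qquad\text{for all }A.$$

Finally, let $\Phi_c$ run $\Psi$ with probability $\Lambda cL$ and $\Phi^\circ$ otherwise. The terms in $t(A)$ cancel between the error and the sampling cost, so
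$$\sup_Ar_c(\Phi_c,A)\le V+(\Gamma+4\gamma+o(1))cL.$$
Let $\gamma\to0$ sufficiently slowly with $c$. Together with (6), this proves (b). ∎

**Remark 1.** In [1, Section V] both error probabilities must be at most $\alpha$ for every attack. The payoff is $\log(1/\alpha)\,(1/\mathbb E_{P_0A}T+\lambda/\mathbb E_{P_1A}T)$. If $k\ge2$, no test is admissible for $\alpha<1/2$. If $k=1$ and the supports are full, put
$$J(A)=D(P_0A\|\mathcal Q_1)+\lambda D(P_1A\|\mathcal Q_0).$$
With $c=\alpha$, Lemma 1 bounds the payoff of every admissible test against $A$ by $J(A)+o(1)$. The test of Lemma 2 for $(\mathcal Q_0,\mathcal Q_1)$ earns at least $J(A)-o(1)$ uniformly. This test and any minimizer of $J$ therefore form a pure asymptotic equilibrium for that payoff. The expression in [1, Proposition 6] is at least $J(A)$, and no admissible test attains it when it is larger.

**Remark 2.** The sets $\{A:\max_id(P_i,P_iA)\le\Delta\}$ used in [1] constrain only the output laws. If $Q\in\mathcal Q_0\cap\mathcal Q_1$, such a set contains the channel with all rows equal to $Q$. Hence $k\in\{1,\infty\}$ for these sets. Intermediate values arise when the channel itself is constrained, as in Section VI.

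### B. Proof of Theorem 2

*Part 1: From emptiness to stationary laws.* Let $K_0,K_1$ be stochastic matrices on a finite set $\mathcal Z$. Call a law $\nu$ on $\mathcal P(\mathcal Z)$ *stationary* if $qK_\beta\sim\nu$ whenever $q\sim\nu$ and $\beta$ is an independent fair bit.

**Lemma 5.** *From an automaton one can compute rational $K_0,K_1$ on a set $\mathcal Z$ of size $41$, with distinguished states $*$ and $z_+$, such that:*

1. *$qK_0$ and $q'K_1$ have disjoint supports for all $q,q'$;*
2. *every stationary law gives mass at least $1/4$ to the point $\delta_*$;*
3. *the automaton is empty if and only if some stationary law is concentrated on $\{q:q(z_+)\le1/20\}$.*

*Proof.* Let $\mathcal Z=(\{1,\dots,20\}\times\{0,1\})\cup\{*\}$, and let $z_+=(\text{accepting state},0)$. The matrix $K_0$ sends $(z,j)$ to $(z',0)$ with $z'\sim R_j(z,\cdot)$, and sends $*$ to $(\text{start state},0)$. The matrix $K_1$ sends $(z,0)$ to $(z,1)$, and sends $(z,1)$ and $*$ to $*$.

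Claim 1 is immediate. Claim 2 holds because $qK_1K_1=\delta_*$ for every $q$.

Let $\mathcal O$ be the countable orbit of $\delta_*$ under $K_0$ and $K_1$. It consists of $\delta_*$ and the distributions $q_v\otimes\delta_j$, where $j\in\{0,1\}$ and $q_v$ is the automaton's state distribution after a word $v$. So the automaton is empty exactly when $q(z_+)\le1/20$ throughout $\mathcal O$.

The Markov chain $q\mapsto qK_\beta$ on $\mathcal O$ reaches $\delta_*$ in two steps with probability at least $1/4$ from anywhere. It therefore has a stationary law on $\mathcal O$. Conversely, by claim 2, every stationary law gives positive mass to each point of $\mathcal O$. This proves claim 3. ∎

*Part 2: Forcing the adversary to be stationary.* Let $\bar\Theta=\mathcal P(\mathcal Z\times\{0,1\}^2)$. Draw $(z,b,b')\sim\theta\in\bar\Theta$, and then $z'\sim K_b(z,\cdot)$. On $\mathcal Y=\mathcal Z\times\{0,1,2\}$, define
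$$Q_1(\theta)=\mathrm{law}(z,b),\qquad Q_2(\theta)=\mathrm{law}(z',b'),\qquad Q_3(\theta)=\mathrm{law}(z,b+1).\tag{9}$$
These maps are linear in $\theta$. A distribution on $\mathcal Y$ has *level $l$* if it is concentrated on $\mathcal Z\times\{l\}$. The next lemma allows side information, which we need in Section V.

**Lemma 6.** *Let $K_0,K_1$ be any stochastic matrices. Let $\theta\in\bar\Theta$ and $\xi_1,\xi_2,\xi_3$ be jointly distributed random vectors, and let $\mu_i$ be the law of $(Q_i(\theta),\xi_i)$. Then $|\mu_1\vee\mu_2\vee\mu_3|\ge3/2$. If equality holds, then:*

1. *$\theta=q\otimes\delta_\beta\otimes\delta_{\beta'}$ almost surely, for a random $q$ and fair bits $\beta,\beta'$;*
2. *$\mu_1=\mu_2$, and $\mu_3$ agrees with them on level $1$;*
3. *the law of $q$ is stationary, and $\beta'$ is independent of $qK_\beta$.*

*Conversely, without side information, equality holds for $\theta=q\otimes\delta_\beta\otimes\delta_{\beta'}$ if $q,\beta,\beta'$ are independent, the bits are fair, and $q$ has a stationary law.*

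*Proof.* The distribution $Q_1(\theta)$ puts no mass on $\mathcal Z\times\{2\}$, and $Q_3(\theta)$ puts none on $\mathcal Z\times\{0\}$. So $\mu_1\wedge\mu_3$ lives on level $1$. Now $Q_1(\theta)$ has level $1$ exactly when $\theta(b=1)=1$, and $Q_3(\theta)$ has level $1$ exactly when $\theta(b=0)=1$. These events are disjoint. Hence $|\mu_1\wedge\mu_3|\le1/2$, and
$$|\mu_1\vee\mu_2\vee\mu_3|\ge|\mu_1\vee\mu_3|=2-|\mu_1\wedge\mu_3|\ge3/2.$$

Suppose equality holds. Then both events have probability $1/2$, so $\theta$ is concentrated on $b=\beta$ for a fair bit $\beta$. Moreover, $\mu_1$ and $\mu_3$ agree on level $1$. The $z$-marginal $q$ of $\theta$ thus has the same law given $\beta=1$ as given $\beta=0$. In other words, $q$ and $\beta$ are independent.

Equality also gives $\mu_2\le\mu_1\vee\mu_3$. Off level $2$ the right side equals $\mu_1$, and $\mu_2$ gives no mass to level $2$. So $\mu_2\le\mu_1$. Both are probability measures, hence equal.

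In particular $Q_2(\theta)$ almost surely has a level $\beta'$, which gives claim 1. The pair $(qK_\beta,\beta')$ has the same law as $(q,\beta)$, which gives claim 3.

For the converse, identify $q\otimes\delta_l$ with $(q,l)$ and let $q\sim\nu$. Then
$$\mu_1=\mu_2=\nu\otimes\tfrac12(\delta_0+\delta_1),\qquad\mu_3=\nu\otimes\tfrac12(\delta_1+\delta_2).\tag{10}$$
Their maximum has mass $3/2$. ∎

*Part 3: Proof of (a).* Use the matrices of Lemma 5, so that $|\mathcal Y|=123$. Let $\Theta$ be the rational polytope $\{\theta\in\bar\Theta:\theta(z=z_+)\le1/20\}$. The minimum of $S$ over measures on $\Theta$ is attained by Lemma 4. Lemmas 5 and 6 therefore give
$$\min_\mu S(\mu)=\tfrac12\ \text{ if the automaton is empty},\qquad\min_\mu S(\mu)>\tfrac12\ \text{ otherwise}.\tag{11}$$

Choose rational functions $\phi_j$ on $\mathcal X$ with $\sum_xP_i(x)\phi_j(x)=\mathbf 1\{i=j\}$. Let $U$ be uniform on $\mathcal Y$, and put
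$$A_\theta(x,\cdot)=U+\kappa\sum_{j=1}^3\phi_j(x)\big(Q_j(\theta)-U\big).$$
For a small rational $\kappa>0$, the $A_\theta$ with $\theta\in\Theta$ form a rational polytope of channels with positive entries. They satisfy $P_iA_\theta=(1-\kappa)U+\kappa Q_i(\theta)$, which is an injective function of $Q_i(\theta)$. By (11) and Lemma 4, $V<1/2$ exactly when the automaton is nonempty. This is undecidable by Fact 1.

For a given $N$, the existence of an $N$-sample test with worst-case error below $1/2$ is a first-order statement about the real field. It is decidable by Tarski's theorem. A computable bound on $N$ would thus decide whether $V<1/2$.

*Part 4: Proof of (b).* Let $\mathcal A_1$ consist of the channels whose $i$th row is $(1-\kappa)U+\kappa Q_i(\theta)$, with $\theta\in\Theta$ and rational $\kappa\in(0,1)$. Add three new output symbols $0,1,2$. Let $\mathcal A_2$ consist of two channels, indexed by $b\in\{0,1\}$, which send inputs $1$ and $2$ to $b$ and input $3$ to $b+1$. Let $\mathcal A$ be the convex hull of $\mathcal A_1\cup\mathcal A_2$. A fair choice in $\mathcal A_2$ has $S=1/2$, so $V\ge1/2$.

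Consider the following test. If the first sample is the new symbol $0$, declare $1$. If it is $2$, declare $3$. If it is $1$, toss a fair coin between these two answers. Given that the first sample is a new symbol, the average error is exactly $1/2$. If the first sample is an old symbol, collect $N$ further old symbols and apply an $N$-sample test for $\mathcal A_1$.

The probability $w$ of an old symbol is the same under all hypotheses. The expected sample size is $1+w\cdot N/w=N+1$ if $w>0$, and $1$ otherwise. By (11) and Lemma 4, the error can be made arbitrarily close to $1/2$, so $V=1/2$. If the automaton is nonempty, some finite $N$ gives error at most $1/2$. In that case $v(c)=\frac12+O(c)$.

Now suppose the automaton is empty, and let $\mu$ be the mixed attack on $\mathcal A_1$ given by (10). Write $Q^{q,l}=(1-\kappa)U+\kappa\,q\otimes\delta_l$, and let $f(q,l)$ be the probability of declaring $3$ under $Q^{q,l}$. By (10), every test satisfies
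$$e(\Phi,\mu)=\frac12+\frac16\int\big[f(q,0)+1-f(q,2)\big]\,d\nu(q).$$
Suppose $r_c(\Phi,\mu)\le\frac12+CcL$. Since $\nu(\{\delta_*\})\ge1/4$, we have $f(\delta_*,0)=O(cL)$ and $f(\delta_*,2)\to1$. The samples have law $Q^{\delta_*,2}$ with probability at least $\frac13\cdot\frac12\cdot\frac14=\frac1{24}$. Also,
$$D(Q^{\delta_*,2}\|Q^{\delta_*,0})=\kappa\log\Big(1+\frac{123\kappa}{1-\kappa}\Big)\le\frac{123\kappa^2}{1-\kappa}.$$
Choose $\kappa$ so that the right side is at most $1/(24C)$. Lemma 1 then gives $r_c(\Phi,\mu)\ge\frac12+(C-o(1))cL$. Deciding between the two alternatives would therefore decide emptiness. ∎

## V. Extension to Arbitrarily Varying Channels

We now let the attack vary in time and let a transmitter design the signals. An AVC is a channel $W(y|x,s)$ with finite alphabets and at least two inputs. A code assigns a fixed codeword to each of $M$ equiprobable messages. The jammer knows the code but not the message, and chooses the state sequence. Let $e_M(W)$ be the infimum, over all blocklengths and codes, of the average error under the worst state sequence. The decoder may randomize privately.

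For inputs $x\ne x'$, let $k(x,x')$ be the chain length for the sources $\delta_x,\delta_{x'}$ and the convex hull of the channels $W(\cdot|\cdot,s)$.

**Theorem 3.** *(a) We have $e_2(W)=\frac12(1-1/k)$, where $k=\min_{x\ne x'}k(x,x')$. For rational $W$ this number can be computed exactly.*

*(b) No algorithm decides whether a rational AVC with three input letters has $e_3(W)<1/2$. The same holds if the decoder must be deterministic.*

*Proof.* *Part 1: Two messages.* Repeat the letters of a minimizing pair. For any state sequence, the output type is within $n^{-1/2}$ in root mean square of the output law under the empirical state distribution. A continuous rule $g$ from (1), applied to the type, thus approaches the floor in Theorem 1(a).

For the converse, fix a finite $m\le k$ and a chain of length $m$ for each ordered pair of distinct inputs. The jammer picks $j$ uniformly from $\{1,\dots,m\}$. Where the codewords differ, it independently draws a state implementing the $j$th attack of the corresponding chain. Elsewhere it uses a fixed state. The output law for message $1$ and index $j$ equals that for message $0$ and index $j+1$. Telescoping as in (4) gives error at least $\frac12(1-1/m)$.

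The existence of a chain of length $m$ is a linear feasibility problem. The average $\bar A$ of such a chain satisfies $\|P_1\bar A-P_0\bar A\|\le2/m$. By convexity and compactness, $k(x,x')=\infty$ exactly when $P_0A=P_1A$ for some $A$. This is also a linear feasibility problem, so $k$ is computable.

*Part 2: The channel for three messages.* The state set is the union of nine blocks, each with its own disjoint output alphabet.

- There is one block for each permutation $\sigma$ of $\{1,2,3\}$. Its states are the vertices of $\Theta$ if $\sigma$ is the identity, and the vertices of $\bar\Theta$ otherwise. Input $x$ and state $\theta$ produce an output with law $Q_{\sigma(x)}(\theta)$.
- There is one *indicator* block for each input $x_0$. It has a single state, and its output is $\mathbf 1\{x=x_0\}$.

At each position, a code has a *column* $\tau$, where $\tau(i)$ is the letter sent for message $i$.

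Suppose the automaton is empty, and fix any code. The jammer draws one $\theta\in\Theta$ as in (10). If a column omits a letter $x_0$, it uses the indicator block of $x_0$, and the output is constant. If a column $\tau$ is a permutation, it uses block $\tau^{-1}$ and independently draws a vertex with mean $\theta$. Given $\theta$ and message $i$, the informative outputs are i.i.d. with law $Q_i(\theta)$. Lemma 4 gives $e_3(W)\ge1/2$.

*Part 3: A good code when the automaton is nonempty.* Use each of the six permutation columns $n$ times. Let $\vartheta_\tau$ be the empirical state distribution on the positions with column $\tau$. Under message $i$, the six output types concentrate uniformly around
$$\mathbf Q_i(\vartheta)=\Big(\sum_s\vartheta_\tau(s)W(\cdot|\tau(i),s)\Big)_\tau.$$
By (1), it suffices to show that $S(\mu)>1/2$ for every law $\mu$ of $\vartheta$.

Order the blocks, and let $\sigma_\tau$ be the first one with positive $\vartheta_\tau$-probability. The tuple $(\sigma_\tau)$ can be read from $\mathbf Q_i(\vartheta)$ in the same way for every $i$. Hence $S(\mu)$ is the average of its values conditional on this tuple, and we may assume that the tuple is constant. Condition the $\tau$-component of $\mathbf Q_i$ on block $\sigma_\tau$. This cannot increase $S$.

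If some $\sigma_\tau$ is an indicator block, one message is identified perfectly, so $S\ge2/3$. If some $\sigma_\tau$ is the identity, then $S>1/2$ by (11).

In the remaining case, message $i$ plays role $\sigma_\tau(\tau(i))$ of (9) in column $\tau$, and $\sigma_\tau\circ\tau\ne\tau$ for every $\tau$. The six role maps cannot all equal one permutation $\rho$, since this would fail at $\tau=\rho$. Keep only two columns with different role maps. Rename the messages so that the first map is the identity.

Suppose for a contradiction that $S\le1/2$. Equality then holds in Lemma 6 for each column, with the other as side information. The first column gives $\mu_1=\mu_2\ne\mu_3$. The two messages with roles $1$ and $2$ in the second column also have equal laws. So the second role map must swap $1$ and $2$.

Let $q,\beta,\beta'$ be the variables of Lemma 6 for the first column, and let $\tilde\beta$ correspond to $\beta$ in the second. The pair of levels is $(\beta',\tilde\beta)\in\{0,1\}^2$ under message $2$. Under message $3$ it is $(\beta+1,\tilde\beta+1)\in\{1,2\}^2$.

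By claim 2 of Lemma 6, the laws of these two pairs agree wherever either entry is $1$. Consequently the values $(1,0),(0,1),(1,2),(2,1)$ have probability zero under both. This means that $\beta'=\tilde\beta=\beta$ almost surely. But $qK_\beta$ determines $\beta$ by Lemma 5, while $\beta'$ is a fair bit independent of $qK_\beta$. This is a contradiction.

Thus $e_3(W)<1/2$ exactly when the automaton is nonempty. For deterministic decoders, append an independent fair bit to every output. The bound in Part 2 is unaffected. In Part 3 the decoder uses these bits to simulate its randomization, with an error that vanishes as $n\to\infty$. ∎

## VI. Examples

### A. Common Contamination

Suppose each sample is replaced, with probability $\Delta\in(0,1)$, by a draw from a distribution $U$ chosen by the adversary. This is Huber's model with the same $U$ under both hypotheses. The chain condition is
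$$U_{j+1}=U_j+\tfrac{1-\Delta}{\Delta}(P_1-P_0).$$
A chain of length $m$ exists exactly when some distribution $U_1$ dominates $(m-1)\frac{1-\Delta}{\Delta}(P_0-P_1)_+$. For $P_0\ne P_1$ it follows that
$$k=1+\left\lfloor\frac{\Delta}{(1-\Delta)\,d_{\mathrm{TV}}(P_0,P_1)}\right\rfloor.$$
For the sources $\mathrm{Bern}(0.38)$ and $\mathrm{Bern}(0.5)$ of [1], with equal priors, the first values of the floor are as follows.

| $\Delta$ | $(0,\frac3{28})$ | $[\frac3{28},\frac6{31})$ | $[\frac6{31},\frac9{34})$ | $[\frac9{34},\frac{12}{37})$ |
|---|---|---|---|---|
| Non-aware adversary | $0$ | $1/4$ | $1/3$ | $3/8$ |
| Aware adversary | $0$ | $1/2$ | $1/2$ | $1/2$ |

### B. An Optimal Attack with a Cantor Distribution

In (9), take $\mathcal Z=\{0,1\}$ and $K_b(z,1)=(z+2b)/3$, and allow all of $\bar\Theta$. This gives three hypotheses on six output symbols. The matrices act on $q(1)$ by $x\mapsto(x+2b)/3$, and the unique stationary law of these contractions is the Cantor distribution. By Lemma 6, $V=1/2$, and $q(1)$ is Cantor distributed under every minimizer of $S$. Thus no mixed attack that enforces the floor has an atom. For two hypotheses with $k<\infty$, by contrast, (4) shows that $k$ atoms suffice.

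## VII. Conclusion

The binary non-aware game is governed by its longest chains of confusable attacks. With a third hypothesis, an optimal attack may have to be a stationary law of a probabilistic automaton. No algorithm solves the game for all rational polytopes of channels.

Three questions remain. We showed that the floor cannot be compared exactly with $1/2$, but we do not know whether it can be approximated to a prescribed accuracy. Our hard instances use general linear constraints on the channel, and we have not shown hardness for the particular distortion balls of [1]. Finally, the coefficient $\Gamma$ is for a channel fixed in advance. Its counterpart for a time-varying adversary, or one who learns from the samples, is open.

## Appendix: Proof of Lemma 3

The series below is a form of the Poisson estimator used in exact simulation [18]. Multiply $\psi$ by a smooth cutoff that equals $1$ on $[0,1]^{\mathcal Y}$ and is supported in $(-3,3)^{\mathcal Y}$. Its Fourier series gives, on $\mathcal P(\mathcal Y)$,
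$$\psi(Q)=\sum_{\ell\in\mathbb Z^{\mathcal Y}}a_\ell e^{\mathrm i\langle\ell,Q\rangle},\qquad\sum_\ell|a_\ell|\lambda_\ell<\infty,\qquad\lambda_\ell=1+\|\ell\|^2.$$
Define
$$g_n(y^n)=\operatorname{Re}\sum_\ell a_\ell\frac{e^{-\lambda_\ell}}{n!}\prod_{t=1}^n\big(\lambda_\ell+\mathrm i\ell(y_t)\big),\qquad b_n=\max|g_n|.$$
Since $|\lambda_\ell+\mathrm i\ell(y)|\le\lambda_\ell+\frac12$,
$$B:=\sum_{n\ge0}(1+n)b_n\le e^{1/2}\sum_\ell|a_\ell|(\lambda_\ell+\tfrac32)<\infty.$$
Summing the exponential series gives $\sum_n\mathbb E_Qg_n=\psi(Q)$.

Choose $N$ with $\zeta:=\sum_{n>N}b_n\le\eta/3$. Choose $N'\ge N$ with $BN^2/N'\le\eta/3$. Given $N'$ samples, average each $g_n$ with $n\le N$ over all ordered $n$-tuples of distinct indices. Let $H$ be the sum of these averages, so that $\mathbb E_QH=\sum_{n\le N}\mathbb E_Qg_n$.

If the indices were drawn with replacement, the sum would be $\sum_{n\le N}\mathbb E_{\hat Q_{N'}}g_n$, which is within $\zeta$ of $\psi(\hat Q_{N'})$. A repeated index has probability at most $N^2/(2N')$, so the two sums differ by at most $BN^2/N'$. Hence $\eta/3\le H\le1-\eta/3$, and in particular $\zeta\le H\le1-\zeta$.

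The test selects one of the following branches at random.

- With probability $1-2\zeta$, it draws $N'$ samples and declares $1$ with probability $(H-\zeta)/(1-2\zeta)$.
- For each $n>N$, with probability $2b_n$, it draws $n$ samples and declares $1$ with probability $(1+g_n/b_n)/2$.

It declares $1$ with total probability $\mathbb E_QH-\zeta+\sum_{n>N}(b_n+\mathbb E_Qg_n)=\psi(Q)$. Its expected sample size is at most $N'+2B$. ∎

## References

[1] J. Pan, Y. Li, and V. Y. F. Tan, "Asymptotic Nash equilibrium for the $M$-ary sequential adversarial hypothesis testing game," arXiv:2206.09620, 2022.

[2] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[3] M. Barni and B. Tondi, "The source identification game: An information-theoretic perspective," *IEEE Trans. Inf. Forensics Security*, vol. 8, 2013.

[4] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

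[5] E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Sequential adversarial hypothesis testing," in *Proc. IEEE ISIT*, 2024.

[6] B. Tondi, N. Merhav, and M. Barni, "Detection games under fully active adversaries," arXiv:1802.02850, 2018.

[7] K. Fang, M. X. Cao, H.-C. Cheng, L. Gao, and M. Hayashi, "Minimax games for quantum channel discrimination," arXiv:2609.09839, 2026.

[8] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[9] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, 1963.

[10] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[11] G. Varghese and N. A. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Inf. Comput.*, vol. 128, 1996.

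[12] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[13] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[14] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nat. Commun.*, vol. 9, 2018.

[15] H. Boche, R. F. Schaefer, and H. V. Poor, "Denial-of-service attacks on communication systems: Detectability and jammer knowledge," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[16] G. Rote, "Probabilistic finite automaton emptiness is undecidable," arXiv:2405.03035, 2024.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[18] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead, "Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes," *J. R. Stat. Soc. B*, vol. 68, 2006.
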